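# Approximability of the Critical Budget for Interdiction on Multicommodity Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract** The critical budget $R_a$ of Zhang and Fan is the largest interdiction budget under which a multicommodity network is sure to satisfy all its demands. We ask how well $R_a$ can be computed when each unit of capacity costs one unit to remove and each commodity has one source and one destination. For a single commodity this is a minimum cut problem. In general, the answer is determined by the demand graph $H$. We assign to $H$ an explicit number $\gamma(H)\in\{1,2,4,\infty\}$, and show that a linear programming bound approximates $R_a$ within $\gamma(H)$ whenever this number is finite. We then prove matching hardness results. Unless P = NP, the factor 2 cannot be improved, and for $\gamma(H)=\infty$ no factor $2^{\log^{1-\varepsilon}|N|}$ is achievable on networks with node set $N$. The latter case already includes two directed commodities and three undirected commodities. The factor 4 occurs only when $H$ consists of two disjoint triangles. Improving it would give a constant-factor approximation for the value of uniform sparsest cut, which is NP-hard according to a recent preprint. The same classification holds for the least number of link failures that make a unit-capacity network unable to carry its demands.

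**Keywords** Multicommodity flow · Interdiction · Critical budget · Demand graph · Hardness of approximation

## 1 Introduction

In network interdiction, an interdictor spends a budget to remove capacity, and an operator then routes flow in what remains. The problem has been studied since the work of Wollmer [1], both for planning attacks and for measuring the vulnerability of networks.

For one commodity, Wood [2] proved that maximum flow interdiction is strongly NP-hard. Chestnut and Zenklusen [3] related its approximability to the densest $k$-subgraph problem. Both reductions use edges whose interdiction costs are not proportional to their capacities. If cost equals capacity and edges may be removed in part, it is optimal to attack a minimum cut. Zhang, Lee and Modiano [4] observed that this simple rule fails when flow must also be processed at nodes. Disser and Matuschke [5] proved hardness for robust flows, a different model in which paths are fixed before the attack.

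For several commodities, Lim and Smith [6] developed exact and heuristic algorithms for a given budget. Zhang and Fan [7] let the budget vary and introduced two critical values. Up to $R_a$ all demands can be satisfied, and from $R_b$ on the interdictor can block all of them. They showed that $R_b$ is the cost of a minimum multicut, whose dependence on the demand graph has since been studied by Chekuri and Madan [8]. For $R_a$, with cost equal to capacity, they gave a linear programming lower bound. It is exact for one commodity with one destination, but gives 2.5 on a three-commodity example with $R_a=3$ [7, Section 3.2.2].

This leaves a natural question. With cost equal to capacity, the source of hardness in [2, 3] is absent. Can a better linear program find $R_a$, or does competition between commodities make the problem hard by itself? We know of no earlier study of this question.

In this paper, we answer it for every fixed demand graph $H$, the graph whose edges are the source–destination pairs. Write $+$ for disjoint union and $3K_2$ for three disjoint edges, and define $\gamma(H)$ by Table 1.

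**Table 1** The number $\gamma(H)$, for a simple graph or digraph $H$ without isolated nodes

| Network | Demand graph $H$ | $\gamma(H)$ |
|---|---|---|
| undirected | contains neither $K_3+K_2$ nor $3K_2$ | 1 |
| undirected | contains $K_3+K_2$ but not $3K_2$, and $H\ne K_3+K_3$ | 2 |
| undirected | $H=K_3+K_3$ | 4 |
| undirected | contains $3K_2$ | $\infty$ |
| directed | all pairs share their source, or all share their destination | 1 |
| directed | any other | $\infty$ |

Our main result, Theorem 5, says that $\gamma(H)$ is the best constant factor within which $R_a$ can be approximated in polynomial time, unless P = NP. For the single graph $K_3+K_3$, the lower bound relies on the hardness of uniform sparsest cut stated in the preprint [9]. Without that preprint, its threshold lies between 2 and 4.

The two critical budgets therefore behave quite differently. For an undirected triangle, $R_a$ is computable in polynomial time, while $R_b$ is NP-hard [10]. For two directed commodities, $R_a$ has no constant-factor approximation unless P = NP, while two minimum cuts approximate $R_b$ within 2.

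The upper bounds follow quickly from the feasibility theorems of Papernov [11], Karzanov [12] and Hirai [13], and the undirected classes in Table 1 come from that theory. Our main contribution is the three hardness reductions. They draw on some earlier ideas. The gadgets that we call books, and their classes of edges of equal length, come from Karzanov's work on extensions of metrics [14]. Turning consistent local distributions into a reduction is in the spirit of Manokaran et al. [15]. Itai [16] encoded linear programs in two-commodity flows, and we use an analogous encoding on the dual side.

Section 2 presents the model and the linear programming bound. Section 3 contains the reductions, with one proof deferred to Appendix A. Section 4 gives the classification for continuous and binary interdiction, and Section 5 concludes.

## 2 Model and a Bound for the Critical Budget

### 2.1 Interdiction model and metric conditions

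Let $G=(N,A)$ be a directed or undirected network with capacities $u\ge0$. We use the word edge in both cases and allow parallel edges. Commodity $k\in\{1,\dots,K\}$ has a source $s_k$, a destination $t_k\neq s_k$ and a demand $d_k>0$. The network is *feasible* if a fractional multicommodity flow satisfies all demands, and input networks are assumed feasible. An *$H$-network* is one whose pairs $s_kt_k$ form a copy of a subgraph of $H$. In directed networks, node capacities reduce to edge capacities by [7, Proposition 1].

An *interdiction* is a vector $y$ with $0\le y\le u$. Its cost is $|y|=\sum_e y_e$, and it is *successful* if the capacities $u-y$ are infeasible. Then
$$R_a=\inf\{|y| : y \text{ is successful}\}.$$
Feasibility is a closed condition, so $R_a$ is the largest budget under which no interdiction succeeds. This is the setting of [7, Theorem 7]. To *approximate $R_a$ within $\tau$* is to compute a number $R$ with $R\le R_a\le\tau R$.

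A *metric* is a function $m:N\times N\to\mathbb R_{\ge0}$ that vanishes on the diagonal and satisfies the triangle inequality. In undirected networks it must also be symmetric. Distinct nodes may have distance zero. Write $m(e)$ for the length of an edge, $m_k=m(s_k,t_k)$, and $y\cdot m=\sum_e y_em(e)$. The *slack* of $m$ is
$$\operatorname{sl}(m)=u\cdot m-\sum_k d_km_k .$$

Let $\Gamma$ be the graph obtained from $K_{3,3}$ by subdividing each edge once and joining the nine midpoints to a new node $o$. We use the following known results.

**Proposition 1** *A network is feasible if and only if $\operatorname{sl}(m)\ge0$ for all metrics $m$. For an $H$-network with $\gamma(H)<\infty$, it suffices to check the metrics with values in $\{0,1,\dots,\gamma(H)\}$.*

The first statement is the theorem of Iri and of Onaga and Kakusho; see [17, Chapter 70]. For directed networks with $\gamma(H)=1$, the second is the max-flow min-cut theorem. For undirected networks, it suffices to check the metrics induced by maps from $N$ into the following graphs, with their shortest-path distances.

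- If $\gamma(H)=1$, then $H$ is $K_4$, $C_5$ or a union of two stars, and $K_2$ suffices [11].
- If $\gamma(H)=2$, then $H$ has five nodes or is the union of a triangle and a star, and $K_2$ and $K_{2,3}$ suffice [12].
- If $H=K_3+K_3$, then $K_2$, $K_{2,3}$, $K_{3,3}$ and $\Gamma$ suffice [13].

The diameters are at most 1, 2 and 4, respectively. For the description of these classes of graphs, see also [17, Chapter 72] and [13].

By Proposition 1, $y$ is successful exactly when
$$y\cdot m>\operatorname{sl}(m) \tag{1}$$
for some metric $m$. Since $y\le u$, such a metric has $m_k>0$ for some $k$.

**Lemma 1** *Let $m$ be a metric on a feasible network, and let $E$ be a set of edges of length at least $\theta>0$. If $\theta u(E)>\operatorname{sl}(m)$, or if $E$ meets every $s_k$–$t_k$ path for some $k$, then $R_a\le\operatorname{sl}(m)/\theta$.*

*Proof.* If $\theta u(E)>\operatorname{sl}(m)$, removing slightly more than $\operatorname{sl}(m)/\theta$ units from $E$ gives (1). Otherwise $E$ separates a commodity, and removing all of $E$ costs at most $\operatorname{sl}(m)/\theta$. ∎

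### 2.2 A linear programming bound

Let $\rho_k$ be the largest amount by which $d_k$ can be increased, with all other demands fixed, so that the network stays feasible. Let $\rho=\min_k\rho_k$. It is found by solving $K$ multicommodity flow linear programs.

**Theorem 1** *Every feasible $H$-network satisfies $\rho\le R_a\le\min\{\gamma(H),|N|-1\}\,\rho$.*

*Proof.* Let $|y|\le\rho$, let $m$ be a metric, and put $\Delta=\max_km_k$. The truncation $m'=\min\{m,\Delta\}$ is a metric with $m'_k=m_k$ for all $k$. The demand of a commodity attaining $\Delta$ can be increased by $\rho$, so $\operatorname{sl}(m')\ge\rho\Delta\ge y\cdot m'$. Hence
$$(u-y)\cdot m\ge(u-y)\cdot m'\ge\sum_kd_km_k .$$
Thus $y$ is not successful, and $\rho\le R_a$.

Now let $\rho=\rho_k$ and $\lambda>\rho$. Increasing $d_k$ by $\lambda$ makes the network infeasible, so some metric satisfies $0\le\operatorname{sl}(m)<\lambda m_k$. Every $s_k$–$t_k$ path has an edge of length at least $m_k/(|N|-1)$, and Lemma 1 gives $R_a\le(|N|-1)\lambda$.

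If $\gamma(H)<\infty$, we can take $m$ integral with $m_k\le\gamma(H)$. Every $s_k$–$t_k$ path then has an edge of length at least 1, so $R_a\le\operatorname{sl}(m)<\gamma(H)\lambda$. Let $\lambda$ tend to $\rho$. ∎

The bound of [7, Theorem 7] fixes one flow and then asks how much more of each commodity fits in the unused capacity. The bound $\rho$ may choose a different flow for each commodity, so it is never smaller. In the example of [7, Fig. 4] it gives the exact value 3.

## 3 Hardness Analysis

A long edge is a cheap way to achieve (1). Each reduction below therefore arranges that enough capacity can be placed on long edges, at small slack, only by solving a hard problem.

### 3.1 Path systems and books

A *path system* is a family of paths $P$ with weights $w_P$, each leading from $s_k$ to $t_k$ for some $k$. It defines a feasible network. Each path receives its own edges of capacity $w_P$, and $d_k$ is the total weight of the paths of commodity $k$.

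The *excess* $\operatorname{ex}(P)\ge0$ is the length of $P$ minus the distance between its ends. A path of excess zero is *geodesic*. We have
$$\operatorname{sl}(m)=\sum_Pw_P\operatorname{ex}(P). \tag{2}$$
Adding an edge $e$ adds $u_em(e)$ to (2), and lowering $d_k$ by $r$ adds $rm_k$.

The undirected *book* $\mathcal B_n$ has three *pages*. Page $j$ has the nodes $(\alpha,\beta)_j$ for integers $0\le\beta\le\alpha\le n$, and the diagonal nodes $(\alpha,\alpha)$ are shared by all pages. The *ends* of the book are $p=(0,0)$ and $q=(n,n)$. Its *tips* are the three nodes $(n,0)_j$, and we name each page after its tip. Two nodes of a page are adjacent if they differ by one in one coordinate. The edge has *class* $g$ if that coordinate takes the values $g-1$ and $g$.

Any two pages, with one reflected in the diagonal, form a square grid. The *book paths* are the monotone paths between opposite corners of these three grids. They join the two ends or two tips, so their demand graph is $K_3+K_2$. Each contains exactly two edges of every class.

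**Lemma 2** *Suppose that all book paths are geodesic. Then all edges of class $g$ have the same length $\lambda_g$. With $\Lambda_\alpha=\lambda_1+\dots+\lambda_\alpha$, all four commodities have distance $2\Lambda_n$, and*
$$m\big(p,(\alpha,\beta)_j\big)=\Lambda_\alpha+\Lambda_\beta,\qquad m\big(j,(\alpha,\beta)_j\big)=\Lambda_n-\Lambda_\alpha+\Lambda_\beta .$$

*Proof.* Let a unit square of one of the grids have side lengths $\ell_1,\ell_2,\ell_3,\ell_4$ in cyclic order. The two routes between opposite corners of the square extend in the same way to book paths. Hence $\ell_1+\ell_2=\ell_3+\ell_4$ and $\ell_2+\ell_3=\ell_4+\ell_1$, so opposite sides have equal length.

Consider the class-$g$ edges that change the first coordinate in page $j$, together with those that change the second coordinate in another page $j'$. They are parallel in the grid of $j$ and $j'$, so they have one common length. This holds for all $j\ne j'$. Since there are three pages, all class-$g$ edges have the same length. The distance formulas hold because subpaths of geodesic paths are geodesic. ∎

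For $1\le g\le n$, define the *collapse*
$$\phi_g\big((\alpha,\beta)_j\big)=\begin{cases}p,&\alpha<g,\\ j,&\beta<g\le\alpha,\\ q,&g\le\beta.\end{cases}$$
It fixes the ends and tips. Along a book path its value changes exactly twice, each time between an end and a tip.

### 3.2 The factor 2

Let $\operatorname{is}(Q)$ be the largest size of an independent set in a graph $Q$.

**Theorem 2** *Given a graph $Q=(V,E)$ and an integer $1\le r\le|V|$, one can construct in polynomial time a feasible undirected network with demand graph $K_3+K_2$ and*
$$R_a=\max\{r,\ 2r-\operatorname{is}(Q)\}.$$

*Proof.* For each $v\in V$ take two copies $\mathcal B^v$ and $\bar{\mathcal B}^v$ of $\mathcal B_2$. All copies share the ends $p,q$ and the three tips, and no other nodes. Fix a tip $b$. In page $b$, let $i_v$ and $j_v$ be the nodes $(1,0)$ and $(2,1)$ of $\mathcal B^v$, and let $\bar\imath_v$ be the node $(1,0)$ of $\bar{\mathcal B}^v$. The path system consists of:

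- all book paths, with weight $W=4r+1$;
- the path $p,i_v,\bar\imath_w,b,q$ for each ordered pair of adjacent vertices $v,w$, with weight $W$;
- the *light* path $p,\bar\imath_v,j_v,q$ for each $v$, with weight 1.

Lower the demand of $pq$ by $r$.

*Lower bound.* Let $y$ be successful with $|y|\le2r$, and let $m$ satisfy (1) with values in $\{0,1,2\}$. Then $\operatorname{sl}(m)<4r<W$. Excesses are integers, so all paths of weight $W$ are geodesic. By Lemma 2, all commodities have the same even distance. It is positive, so it equals 2. Hence $\operatorname{sl}(m)\ge2r$, and every book has $\lambda_1+\lambda_2=1$.

Let $x_v,\bar x_v\in\{0,1\}$ be the values of $\lambda_1$ in $\mathcal B^v$ and $\bar{\mathcal B}^v$. As $m(p,b)=m(b,q)=1$, every edge of capacity $W$ has length at most 1. The paths of the second kind give $x_v\le\bar x_w$ for adjacent $v,w$.

The outer edges of a light path have lengths $\bar x_v$ and $1-x_v$. By the triangle inequality through $b$, its middle edge has length at most $(1-\bar x_v)+x_v$. Length 2 therefore requires $x_v=1$ and $\bar x_v=0$, and the vertices $v$ with this property are independent. So the edges of length 2 have total capacity at most $\operatorname{is}(Q)$, and
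$$2r<y\cdot m\le\min\{2|y|,\ |y|+\operatorname{is}(Q)\}.$$

*Upper bound.* Let $I$ be a largest independent set. For $v\in I$ apply $\phi_1$ to $\mathcal B^v$ and $\phi_2$ to $\bar{\mathcal B}^v$, and for $v\notin I$ do the opposite. This maps $N$ into the graph $K_{2,3}$ on the ends and tips, and induces a metric $m$.

All book paths are geodesic. A path of the second kind could fail to be geodesic only if $i_v\mapsto b$ and $\bar\imath_w\mapsto p$, which would require $v,w\in I$. A light path maps to $p,p,q,q$ if $v\in I$, and to $p,b,b,q$ otherwise. Thus $\operatorname{sl}(m)=2r$, and $|I|$ edges of capacity 1 have length 2.

If $|I|>r$, Lemma 1 gives $R_a\le r$. Otherwise remove these $|I|$ edges, and slightly more than $2r-2|I|$ units from an edge of capacity $W$ and length 1. This satisfies (1), so $R_a\le2r-|I|$. ∎

For every fixed $\varepsilon>0$, it is NP-hard to distinguish $\operatorname{is}(Q)\ge r$ from $\operatorname{is}(Q)\le\varepsilon r$ [18]. Theorem 2 turns these cases into $R_a=r$ and $R_a\ge(2-\varepsilon)r$.

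### 3.3 The factor 4

Let the two demand triangles be $a_1a_2a_3$ and $b_1b_2b_3$. We identify these *terminals* with the two sides of the $K_{3,3}$ in $\Gamma$. In $\Gamma$, every commodity has distance 4, and every pair $a_ib_j$ has distance 2.

We first build a gadget of constant size. Take $\mathcal B_4$ with ends $p=a_1$, $q=a_2$ and tips $b_1,b_2,b_3$. Take $\mathcal B_2$ with ends $p=b_1$, $q=b_2$ and tips $a_1,a_2,a_3$. Besides the terminals, the books share two nodes:

- $z_1$ is $(2,0)_{b_1}$ in $\mathcal B_4$ and $(1,0)_{a_1}$ in $\mathcal B_2$;
- $z_2$ is $(2,0)_{b_2}$ in $\mathcal B_4$ and $(2,1)_{a_1}$ in $\mathcal B_2$.

Let $Z$ be the set of nonterminal nodes. Let $\mathcal P$ consist of all book paths and one more path in page $b_1$ of $\mathcal B_4$:
$$P^*:\ (0,0),\ (1,0),\ (2,1),\ (3,1),\ (4,1),\ (4,2),\ (4,3),\ (4,4).$$
It arises from a book path by skipping the node $(2,0)$. Its second edge is called *special*.

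The next lemma says that the special edge is short in every metric that makes all paths geodesic. It can nevertheless be long in labelings that are chosen path by path and agree only in their distribution at each node.

**Lemma 3**

*(i) If all paths of $\mathcal P$ are geodesic in an integral metric, there is an integer $\mu$ such that all six commodities have distance $4\mu$ and all edges of these paths have length at most $\mu$.*

*(ii) There is a map $\psi_0$ from the gadget to $\Gamma$ that fixes the terminals and gives every path of $\mathcal P$ length 4.*

*(iii) For each $P\in\mathcal P$ and $g\in\{1,2,3,4\}$, there is a map $\psi_{P,g}$ from the nodes of $P$ to $\Gamma$ that fixes terminals and gives $P$ length 4. For each node $z$, the multiset $\{\psi_{P,g}(z):1\le g\le4\}$ is the same for all paths $P$ through $z$. Under $\psi_{P^*,1}$ the special edge has length 4.*

*Proof.* (i) Let $\lambda_1,\dots,\lambda_4$ and $\mu_1,\mu_2$ be the class lengths in the two books. Computing $m(a_1,z_1)$, $m(b_1,z_1)$ and $m(a_1,z_2)$ in both books by Lemma 2 gives
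$$\lambda_1+\lambda_2=\mu_2,\qquad\lambda_3+\lambda_4=\mu_1,\qquad\lambda_1+\lambda_2=\mu_1 .$$
Take $\mu=\mu_1=\mu_2$. The special edge has length at most $\lambda_1+\lambda_2=\mu$, and the other claims follow from Lemma 2.

(ii) Consider a copy of $\mathcal B_2$ whose ends lie in one triangle and whose tips form the other. Map $(1,1)$ to $o$, map $(1,0)_j$ to the midpoint of $pj$, and map $(2,1)_j$ to the midpoint of $jq$. This sends edges to edges of $\Gamma$.

Use this map on $\mathcal B_2$. On $\mathcal B_4$, use it after $(\alpha,\beta)\mapsto(\lfloor\alpha/2\rfloor,\lfloor\beta/2\rfloor)$, which contracts the classes 1 and 3. Both books send $z_1$ and $z_2$ to the midpoints of $a_1b_1$ and $a_1b_2$, so the map is well defined. Every book path has length 4, and hence so does $P^*$.

(iii) Use $\phi_g$ on the paths of $\mathcal B_4$ and $\phi_{\lceil g/2\rceil}$ on those of $\mathcal B_2$. Each path then makes two moves of length 2. In both books the multiset at $z_i$ is $\{a_1,a_1,b_i,b_i\}$.

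On $P^*$ use $\phi_g$, but exchange the values for $g=1$ and $g=2$ at the node $(1,0)$. This preserves the multisets. The images of $P^*$ for $g=1$ and $g=2$ become
$$a_1,a_1,a_2,a_2,a_2,a_2,a_2,a_2\qquad\text{and}\qquad a_1,b_1,b_1,b_1,b_1,a_2,a_2,a_2 .$$
Both have length 4, and in the first the special edge has length 4. ∎

For nonnegative rational weights $c$ on the pairs of a set $V$ of size $n$, the value of the uniform sparsest cut is
$$\Phi(c)=\min_{\emptyset\ne S\subsetneq V}\frac{c(\delta S)}{|S|\,(n-|S|)},$$
where $\delta S$ is the set of pairs separated by $S$.

**Theorem 3** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Given $c$ and $\theta>0$, one can construct in polynomial time feasible undirected networks $G_h$ with demand graph $K_3+K_3$, and numbers $r_h>0$, for $1\le h\le n/2$, such that:*

*(i) if $\Phi(c)\le\theta$, then $R_a(G_h)\le(1+\varepsilon)r_h$ for some $h$;*

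*(ii) if $\Phi(c)>C\theta$, then $R_a(G_h)\ge4r_h$ for every $h$.*

*Proof.* Let $C=\lceil512|Z||\mathcal P|/\varepsilon\rceil$. Replace each weight by $\min\{\lceil c_{vv'}/\theta\rceil,Cn^2\}$. Then $\Phi(c)\le2$ in case (i), and $\Phi(c)\ge C$ in case (ii). Put
$$r=r_h=\frac{n^2h(n-h)}8,\qquad\kappa=\frac{8|\mathcal P|}{Cn}.$$

*Construction.* For $z\in Z$, list the multiset of Lemma 3(iii) as $X_z(1),\dots,X_z(4)$, and let $X_z(0)=\psi_0(z)$. For each path $P$ through $z$, choose a permutation $\sigma_{P,z}$ of $\{1,2,3,4\}$ with
$$X_z(\sigma_{P,z}(g))=\psi_{P,g}(z)\quad\text{for all } g .$$
A permutation $\sigma$ acts on $\omega\in V^4$ by moving entry $g$ to position $\sigma(g)$.

The nodes of $G_h$ are the six terminals and the pairs $(z,\omega)\in Z\times V^4$. For each $P\in\mathcal P$ and $\omega\in V^4$, take a copy $P^\omega$ of weight 1, in which every nonterminal $z$ is replaced by $(z,\sigma_{P,z}\omega)$. If $z$ lies on $P$, then each node $(z,\omega)$ lies on exactly one copy of $P$.

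Whenever $\omega$ and $\omega'$ differ in just one position, with entries $v$ and $v'$, join $(z,\omega)$ to $(z,\omega')$ by a *link* of capacity $\kappa c_{vv'}$. Finally, lower the demand of $a_1a_2$ by $r$. Then
$$\operatorname{sl}(m)=\sum_{P,\omega}\operatorname{ex}(P^\omega)+\sum_{\text{links }e}u_em(e)+r\,m(a_1,a_2). \tag{3}$$

*Proof of (i).* Choose $S$ with $|S|=h\le n/2$ and $c(\delta S)\le2h(n-h)$. Let the *state* of $\omega$ be $g$ if $g$ is the only position whose entry lies in $S$, and let it be 0 otherwise. Map $(z,\omega)$ to $X_z(\text{state of }\omega)$, fix the terminals, and let $m$ be the metric induced from $\Gamma$.

The copy $P^\omega$ is mapped according to $\psi_0$ if $\omega$ has state 0, and according to $\psi_{P,g}$ if it has state $g\geq1$. So all copies are geodesic.

A link has length zero unless $S$ separates its two entries, and it always has length at most 4. The links therefore contribute to (3) at most
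$$4\cdot|Z|\cdot4n^3\kappa\,c(\delta S)\le\frac{2048|Z||\mathcal P|}{C}\,r\le4\varepsilon r .$$
Thus $\operatorname{sl}(m)\le4(1+\varepsilon)r<8r$. There are $h(n-h)^3\ge2r$ tuples of state 1, and each gives a special edge of capacity 1 and length 4. Lemma 1 yields $R_a\le(1+\varepsilon)r$.

*Proof of (ii).* Suppose that $|y|\le4r$ and that a metric $m$ with values in $\{0,\dots,4\}$ satisfies (1). For each $z\in Z$, partition $\{z\}\times V^4$ into clusters of nodes at distance zero, and choose a node $\hat z$ in a largest cluster. Call the nodes outside this cluster *deviant*. Let $B_z$ be their number and $B=\sum_zB_z$. For a terminal put $\hat z=z$. Then $\hat m(z,z')=m(\hat z,\hat z')$ is an integral metric on the gadget.

We claim that
$$\text{the links of positive length have total capacity at least }4|\mathcal P|B. \tag{4}$$
Fix $z$. Two independent uniform tuples lie in different clusters with probability at least $B_z/n^4$. Change the first into the second one position at a time. At each of the four steps, we see a uniform choice among the $n^5$ ordered pairs that agree outside that position. By the union bound, at least $nB_z/2$ unordered pairs differ in one position and lie in different clusters.

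Now fix three entries of a tuple, so that the clusters partition the remaining copy of $V$. Summing $c(\delta S)\ge C|S|(n-|S|)$ over the parts shows that the separated pairs have total weight at least $C$ times their number. Hence the links between different clusters of $z$ have capacity at least $\kappa CnB_z/2=4|\mathcal P|B_z$. This proves (4).

Each $P\in\mathcal P$ has at least $n^4-B$ copies without deviant nodes. On those copies, the edge lengths are the ones given by $\hat m$. If $P$ is not geodesic in $\hat m$, then (3) and (4) give
$$\operatorname{sl}(m)\ge(n^4-B)+4|\mathcal P|B\ge n^4\ge16r\ge y\cdot m,$$
contrary to (1).

So Lemma 3(i) applies to $\hat m$. Some commodity has positive distance and all distances are at most 4, so $\mu=1$. Every copy without deviant nodes therefore has four edges of length 1. Together with (4), the edges of positive length have total capacity at least
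$$4|\mathcal P|(n^4-B)+4|\mathcal P|B=4|\mathcal P|n^4 .$$
Consequently
$$(u-y)\cdot m\ge4|\mathcal P|n^4-|y|\ge4\big(|\mathcal P|n^4-r\big)=\sum_kd_km_k ,$$
again contrary to (1). ∎

### 3.4 Two directed or three undirected commodities

In the remaining cases, the lengths of edges can be made to satisfy prescribed linear equations. For $\lambda\in\mathbb R^n_{\ge0}$ write $\lambda(\alpha,\alpha']=\lambda_{\alpha+1}+\dots+\lambda_{\alpha'}$. An *interval system* is a list of equations
$$\lambda(\alpha,\alpha']=\lambda(\beta,\beta'] . \tag{5}$$

We treat the undirected and directed cases together, using respectively
$$M=\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}\qquad\text{and}\qquad M=\begin{pmatrix}1&0&-1\\1&-1&0\end{pmatrix}.$$
The rows correspond to commodities. Let $D$ be the number of columns. In both matrices any two columns are linearly independent, and the kernel is spanned by the all-ones vector.

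The node set is the grid $\{0,\dots,n\}^D$, with unit vectors $\mathbf e_i$. Coordinate $i$ of $s_k$ is 0 if $M_{ki}\ge0$ and is $n$ otherwise, and $t_k$ is the opposite corner. All these terminals are distinct. For every commodity $k$ and every pair of neighboring grid points, choose a coordinatewise monotone $s_k$–$t_k$ grid path that uses this pair.

We add further edges, called *ties*:

- (T1) between $(0,\dots,0)$ and $(\alpha,\dots,\alpha)$, for $1\le\alpha\le n$;
- (T2) between $(\alpha,\dots,\alpha,\beta)$ and $(\alpha',\dots,\alpha',\beta')$, for each equation (5);
- (T3) in the directed case only, from $z-\mathbf e_i$ to $z$, for $i=2,3$ and all grid points $z$ with $z_i\ge1$.

In the directed case, (T1) and (T2) are added in both directions. Let $\eta(m)$ be the total excess of the chosen paths plus the total length of the ties. The following lemma is proved in Appendix A.

**Lemma 4** *There is an absolute constant $c_0$ such that the following hold.*

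*(i) For each nonnegative solution $\lambda$ of the interval system, there is a metric with $\eta(m)=0$, $m_1\ge\lambda(0,n]$, and $m(\alpha\mathbf e_1,\alpha'\mathbf e_1)=\lambda(\alpha,\alpha']$ for all $\alpha<\alpha'$.*

*(ii) For each metric $m$, there is $\lambda\ge0$ such that, with $\delta=c_0n^2\eta(m)$:*

- *each equation (5) holds up to an error $\delta$;*
- *every path edge and every tie has length at most $\max_\alpha\lambda_\alpha+\delta$;*
- *$m(\alpha\mathbf e_1,\alpha'\mathbf e_1)\ge\lambda(\alpha,\alpha']-\delta$ for all $\alpha<\alpha'$.*

We reduce from the minimum monotone satisfying assignment problem of depth three. An instance consists of *clauses* $\mathcal C_j$, each a nonempty family of nonempty subsets $T$ of a finite set $U$. A set $S\subseteq U$ *satisfies* the instance if every clause has a member $T\subseteq S$. Let $\mathrm{opt}$ be the least size of such a set. Dinur and Safra [19] proved that, for every fixed $\varepsilon>0$, approximating $\mathrm{opt}$ within $2^{\log^{1-\varepsilon}s}$ on instances of size $s$ is NP-hard; see also [20].

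**Theorem 4** *From such an instance, one can construct in polynomial time an integer $n$ and a feasible network with*
$$\tfrac n2\,\mathrm{opt}\le R_a\le n\,\mathrm{opt}.$$
*The network can be chosen undirected with demand graph $3K_2$. It can also be chosen directed, with any prescribed demand graph of two commodities that have different sources and different destinations.*

*Proof.* Consider the following equations in nonnegative variables, for all $i\in U$, all clauses $\mathcal C_j$ and all $T\in\mathcal C_j$:
$$x_i+\bar x_i=x_0,\qquad\sum_{T\in\mathcal C_j}v_{jT}=x_0,\qquad v_{jT}+\bar v_{jTi}=x_i\quad(i\in T). \tag{6}$$
Let $\nu$ be the number of variables and $L=2\nu(\nu+4)$. Form a word whose letters are variables. First list every variable once. Then append the left side of each equation as a block. Finally, for each $i\in U$, append a block of $L$ copies of $x_i$, in positions $\alpha_i+1,\dots,\alpha_i+L$. Let $n$ be the length of the word.

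Associate $\lambda_\alpha$ with position $\alpha$. Equate every position with the first occurrence of its letter. Also equate each left-side block with the first occurrence of the corresponding right side. This is an interval system equivalent to (6).

In its grid, give all paths weight $W=c_1n^5$ and all ties capacity $W$, where $c_1$ is a sufficiently large integer constant. For each $i\in U$, add a *shortcut* $f_i$ of capacity $n$ from $\alpha_i\mathbf e_1$ to $(\alpha_i+L)\mathbf e_1$. Increase $d_1$ by 1. Then
$$\operatorname{sl}(m)=W\eta(m)+n\sum_{i\in U}m(f_i)-m_1 . \tag{7}$$

*Upper bound.* Let $S$ be an optimal satisfying set. It gives a 0/1 solution of (6) with $x_0=1$, in which $x_i=1$ exactly for $i\in S$. Lemma 4(i) gives a metric with $\eta(m)=0$, $m_1>0$, and $m(f_i)=0$ for $i\notin S$. By (7), removing the shortcuts $f_i$ with $i\in S$ satisfies (1). This costs $n\,\mathrm{opt}$.

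*Lower bound.* Let $|y|<\frac n2\mathrm{opt}$, and let $S=\{i:y_{f_i}>n/2\}$. Then $|S|<\mathrm{opt}$, so some clause $\mathcal C_j$ has no member contained in $S$.

Take any metric $m$, put $\eta=\eta(m)$, and take $\lambda$ from Lemma 4(ii). Give each variable the value of $\lambda$ at its first occurrence. The equations (6) then hold up to $O(n^3\eta)$. Here and below, implied constants are absolute and do not depend on $c_1$.

All variables are nonnegative, so each is at most $x_0+O(n^3\eta)$. Hence the largest length $\ell$ of an edge other than a shortcut satisfies
$$\ell\le x_0+O(n^3\eta).$$
Also $m_1\le4n\ell$, since a chosen path has at most $4n$ edges.

Some $T\in\mathcal C_j$ has $v_{jT}\ge x_0/\nu-O(n^3\eta)$. Choose $i\in T\setminus S$. Then $x_i\ge x_0/\nu-O(n^3\eta)$. As $L\le n$, Lemma 4(ii) gives
$$m(f_i)\ge Lx_0/\nu-O(n^4\eta)=2(\nu+4)x_0-O(n^4\eta).$$
The shortcut $f_i$ keeps capacity at least $n/2$, and $|y|\le n\nu$. By (7),
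$$\operatorname{sl}(m)-y\cdot m\ \ge\ W\eta+\tfrac n2\,m(f_i)-n(\nu+4)\ell\ \ge\ W\eta-O(n^5\eta)\ \ge\ 0 .$$
So $y$ is not successful. The case $y=0$ shows that the network is feasible.

*Coinciding terminals.* A directed demand graph may require $t_1=s_2$, or $t_2=s_1$, or both. Introduce new terminals $s'_k,t'_k$, with edges $s'_ks_k$ and $t_kt'_k$ of capacity $d_k+u(A)$. Since $R_a\le u(A)$, this does not change $R_a$. Now identify the new terminals as required. Each merged node is an end of both commodities, so neither commodity gains a simple path, and $R_a$ is again unchanged. ∎

## 4 Classification of Demand Graphs

### 4.1 Continuous interdiction

For $K_3+K_3$ we use the following statement, which is the main theorem of the preprint [9].

**(SC)** *For every fixed $C>1$, it is NP-hard to distinguish $\Phi(c)\le\theta$ from $\Phi(c)>C\theta$, given rational weights $c\ge0$ and a rational $\theta>0$.*

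**Theorem 5** *Fix a demand graph $H$, and consider $R_a$ on feasible $H$-networks with interdiction cost equal to removed capacity.*

*(i) If $\gamma(H)<\infty$, then $R_a$ can be approximated within $\gamma(H)$ in polynomial time. In particular, it can be computed exactly if $\gamma(H)=1$.*

*(ii) If $\gamma(H)\in\{2,4\}$, no constant factor below 2 is achievable in polynomial time unless P = NP.*

*(iii) If $\gamma(H)=4$, a polynomial-time approximation within a constant below 4 gives a polynomial-time approximation of $\Phi$ within some constant. Given (SC), it implies P = NP.*

*(iv) If $\gamma(H)=\infty$, then for every fixed $\varepsilon>0$, the factor $2^{\log^{1-\varepsilon}|N|}$ is not achievable in polynomial time unless P = NP.*

*Proof.* Part (i) is Theorem 1. In part (ii), $H$ contains $K_3+K_2$, so Theorem 2 and [18] apply.

For part (iii), suppose that a factor $\tau<4$ is achievable, and choose $\varepsilon$ with $\tau(1+\varepsilon)<4$. Running the algorithm on all networks $G_h$ distinguishes the two cases of Theorem 3. A search over $\theta$ then approximates $\Phi$ within a constant.

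In part (iv), an undirected $H$ contains $3K_2$. For a directed $H$, form the bipartite graph with sources on one side, destinations on the other, and an edge for each commodity. It is not a star, so it has two disjoint edges. Theorem 4 therefore applies in both cases. Since $|N|$ is polynomial in the instance size, the claim follows from [19] applied with $\varepsilon/2$. ∎

### 4.2 Binary interdiction

In a feasible network with unit capacities, let $R_a^{\mathrm{del}}$ be the least number of edges whose deletion makes the network infeasible. Flows are still fractional.

**Corollary 1** *We have $R_a^{\mathrm{del}}=\lfloor R_a\rfloor+1$. All parts of Theorem 5 hold for $R_a^{\mathrm{del}}$ on networks with unit capacities and integer demands.*

*Proof.* The unsuccessful interdictions form a convex set. For an integer $j\geq0$, the polytope $\{0\le y\le1,\ |y|\le j\}$ has 0/1 vertices. Hence some deletion of at most $j$ edges succeeds exactly when $j>R_a$. This proves the formula. For finite $\gamma(H)$, Theorem 1 now gives
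$$\lfloor\rho\rfloor+1\le R_a^{\mathrm{del}}\le\gamma(H)\,(\lfloor\rho\rfloor+1).$$

In Theorems 2–4, multiplying all capacities and demands by a polynomially bounded factor makes them polynomially bounded integers. It multiplies $R_a$ by the same factor. A further constant factor makes $(\lfloor R_a\rfloor+1)/R_a$ as close to 1 as desired. Replacing each edge by parallel unit edges changes neither $R_a$ nor $|N|$, so the hardness results carry over. ∎

## 5 Conclusions

When interdiction cost equals removed capacity, the difficulty of the critical budget $R_a$ is decided by the pattern of the commodities. The linear programming bound $\rho$ is within a factor 1, 2 or 4 in the bounded cases of Table 1. Unless P = NP, no polynomial-time algorithm has a better constant, where the case of two triangles relies on (SC). All other demand graphs are NP-hard to approximate within any constant, even with unit capacities and unit costs.

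Two questions remain. For $\gamma(H)=\infty$, there is a gap between the factor $|N|-1$ of Theorem 1 and the lower bound of Theorem 5(iv). It would also be useful to know how the classification changes on restricted networks, such as planar ones, which our reductions do not produce.

## A Proof of Lemma 4

*Proof.* (i) Put $\pi_k(z)=\sum_iM_{ki}\,\lambda(0,z_i]$. Define
$$m(z,z')=\max_k|\pi_k(z')-\pi_k(z)|$$
in the undirected case, and
$$m(z,z')=\max\Big\{0,\ \max_k\big(\pi_k(z')-\pi_k(z)\big)\Big\}$$
in the directed case. Both are metrics.

The rows of $M$ sum to zero and $\lambda$ satisfies (5), so $\pi$ takes equal values at the ends of each tie (T1) or (T2). Along a tie (T3), no $\pi_k$ increases. Thus all ties have length zero.

Suppose that a path of commodity $k$ moves coordinate $i$ between $\alpha-1$ and $\alpha$. If $M_{ki}\ne0$, then $\pi_k$ increases by $\lambda_\alpha$, and no other potential changes by more. If $M_{ki}=0$, then $\pi_k$ is unchanged and the edge is parallel to a tie (T3). In both cases the length of the edge equals the increase of $\pi_k$.

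The path therefore has length $\pi_k(t_k)-\pi_k(s_k)\le m_k$, and is geodesic. Hence $\eta(m)=0$. The other two claims hold because $\pi_1(t_1)-\pi_1(s_1)=\sum_i|M_{1i}|\,\lambda(0,n]$, and because the first column of $M$ consists of ones.

(ii) Put $\eta=\eta(m)$ and $\pi_k(z)=m(s_k,z)$. For an edge $zz'$ of a path of commodity $k$, the quantity $m(z,z')-\pi_k(z')+\pi_k(z)$ is nonnegative. These quantities sum to the excess of the path, so each is at most $\eta$.

Define $\mu_1(z)=m(z-\mathbf e_1,z)$, and $\mu_i(z)=m(z,z-\mathbf e_i)$ for $i>1$. Every commodity $k$ has a path that uses the pair $\{z-\mathbf e_i,z\}$. If $M_{ki}\ne0$, the corresponding edge has length $\mu_i(z)$. If $M_{ki}=0$, it is parallel to a tie and has length at most $\eta$. Therefore
$$\big|\pi_k(z)-\pi_k(z-\mathbf e_i)-M_{ki}\,\mu_i(z)\big|\le\eta\qquad\text{for all }k. \tag{A.1}$$

Add (A.1) around a unit square in directions $i\ne j$. Writing $M_i$ for column $i$, we obtain
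$$\big(\mu_i(z)-\mu_i(z-\mathbf e_j)\big)M_i-\big(\mu_j(z)-\mu_j(z-\mathbf e_i)\big)M_j=O(\eta).$$
The two columns are linearly independent, so both coefficients are $O(\eta)$. With $\lambda^i_\alpha=\mu_i(\alpha\mathbf e_i)$, it follows that
$$\mu_i(z)=\lambda^i_{z_i}+O(n\eta). \tag{A.2}$$
Let $\Lambda(z)\in\mathbb R^D$ have the entries $\lambda^i(0,z_i]$. Summing (A.1) and (A.2) along a monotone route from the origin gives
$$\pi(z)-\pi(0)=M\Lambda(z)+O(n^2\eta).$$

If $z$ and $z'$ are the ends of a tie (T1) or (T2), then $|\pi_k(z')-\pi_k(z)|\le\eta$ for all $k$. So $\Lambda(z')-\Lambda(z)$ is within $O(n^2\eta)$ of the kernel of $M$. In other words, its entries agree up to $O(n^2\eta)$.

Take $\lambda=\lambda^1$. The ties (T1) give $\lambda^i(0,\alpha]=\lambda(0,\alpha]+O(n^2\eta)$ for all $i$ and $\alpha$. The ties (T2) then give each equation (5) up to $O(n^2\eta)$. By (A.2), every $\mu_i(z)$ is at most $\max_\alpha\lambda_\alpha+O(n^2\eta)$. Every path edge or tie has length equal to some $\mu_i(z)$ or at most $\eta$, so it obeys the same bound. Finally, (A.1) gives
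$$m(\alpha\mathbf e_1,\alpha'\mathbf e_1)\ge\pi_1(\alpha'\mathbf e_1)-\pi_1(\alpha\mathbf e_1)\ge\lambda(\alpha,\alpha']-n\eta .$$
All implied constants depend only on the two fixed matrices. ∎
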